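# Sharp Bounds for the Response to Selection of the Univariate and the Factorized Distribution Algorithm

Claude

*Autonomous unpublished manuscript*

Mühlenbein and Mahnig wrote the response to selection $R$ of the Univariate Marginal Distribution Algorithm (UMDA) as Fisher's term $V/W$ plus interaction terms of all orders. Here $V$ is the additive genetic variance and $W$ is the average fitness. We determine how much of Fisher's term the interaction terms can cancel, assuming proportionate selection, an infinite population and nonnegative fitness. If the fitness is monotone in every variable for some ordering of the alleles, then UMDA satisfies $R\ge(1-1/e)V/W$. This holds for any number of loci and alleles, all allele frequencies and any strength of selection, and the constant is optimal. For monotone functions of $n$ binary variables the optimal constant is $1-(1-1/n)^n$. We also extend the response equation to arbitrary factorizations. For arbitrary fitness and conditional probabilities at least $\alpha$, we obtain a lower bound for $R/W$ which is attained in the limit for every value of $V/W^2$.

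Keywords: response to selection, Fisher's theorem, epistasis, monotone functions, factorized distribution, Baum–Eagon inequality

## 1. Introduction

An estimation of distribution algorithm maximizes a function by alternating two steps. It reweights a distribution in favor of good points, and it fits a simple model to the result. Let $\mathbf x=(x_1,\dots,x_n)$ be a vector of discrete variables with distribution $p$, let $f\ge0$ be the fitness, and let $W=\sum p(\mathbf x)f(\mathbf x)>0$. In an infinite population, proportionate selection produces

$$p^s(\mathbf x)=p(\mathbf x)\frac{f(\mathbf x)}{W}.\tag{1}$$

UMDA takes the product of the marginals of $p^s$ as the next distribution $p'$. The *Factorized Distribution Algorithm* (FDA) takes a product of conditional distributions. In both cases the progress in one generation is the *response* $R=W'-W$, where $W'$ is the average fitness under $p'$.

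Mühlenbein and Mahnig (1999, Theorem 1) computed the response of UMDA for multiple alleles, extending the binary case of Mühlenbein (1998). Their equation has the form

$$R=\frac VW+\text{interaction terms of orders }2,\dots,n.\tag{2}$$

For a sum of functions of single variables the interaction terms vanish, which gives the theorem of Fisher (1958). For general functions they deduced $R\ge0$ from the inequality of Baum and Eagon (1967). They also worked out one conditional factorization with three variables. Since the interaction terms are exponentially many and of either sign, Equation 2 leaves a basic question open: *How much of Fisher's term is guaranteed to survive?*

In population genetics, error bounds for Fisher's theorem are known without epistasis (Nagylaki, 1991) and under weak selection (Nagylaki, 1993). In optimization, the closest work interprets the update as a step of the EM algorithm (Dayan and Hinton, 1997; Akimoto and Ollivier, 2013; Brookes et al., 2020). That argument bounds $\ln(W'/W)$ from below by a relative entropy. The relative entropy can be negligible compared with $V/W^2$, even for one locus, where Fisher's theorem is exact.

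We give three answers.

- For UMDA and every *monotone* function, that is, every function without sign epistasis, $R\ge(1-1/e)V/W$. The constant is optimal (Theorem 2).
- For UMDA and monotone functions of $n$ binary variables, the optimal constant is $1-(1-1/n)^n$ (Theorem 3).
- For every fitness function and every factorization with conditional probabilities at least $\alpha$, we have $R/W\ge\exp(\kappa(\alpha)V/W^2)-1$ with an explicit $\kappa(\alpha)$. Over this class the bound is sharp at every value of $V/W^2$ (Theorem 4).

The first two are the main results, and we know of no earlier bound of this kind for all monotone functions. Their constants, and the extremal function in Example 2, are familiar from submodular maximization and the correlation gap (Calinescu et al., 2011; Agrawal et al., 2012). Our theorems do not assume submodularity. The inequality in the third result combines the EM argument with a known two-point inequality. What is new there is that nothing is lost in the combination.

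Sections 2 and 3 fix the notation and derive the response equation for an arbitrary factorization. Section 4 treats monotone functions, and Section 5 refines the result for binary variables. Section 6 deals with arbitrary fitness functions.

## 2. Factorizations and Monotone Functions

Each variable $x_i$ ranges over a finite set $\Lambda_i$ of alleles, so it may be a metavariable which stands for a block of bits. A factorization assigns to each locus a *context* $c_i$, which is a function of $x_1,\dots,x_{i-1}$. We consider

$$p(\mathbf x)=\prod_{i=1}^n p(x_i|c_i)$$

with positive factors. The fitness is nonnegative and not identically zero. Expectations under $p$ and $p^s$ are written $E$ and $E_s$.

**Definition 1.** *FDA replaces $p$ by $p'(\mathbf x)=\prod_i p'(x_i|c_i)$, where $p'(x_i|c_i)=p^s(x_i|c_i)$. If a value of $c_i$ has probability zero under $p^s$, the old factor is kept. UMDA is the case in which all contexts are constant.*

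For UMDA the positivity of the factors is no restriction, because alleles of frequency zero can be deleted.

**Definition 2.** *The relative change of a factor and the additive genetic variance are*

$$u_i(v,c)=\frac{p'(x_i=v|c)}{p(x_i=v|c)}-1,\qquad V=W^2\sum_{i=1}^n\sum_c p^s(c_i=c)\sum_{v\in\Lambda_i}p(x_i=v|c)\,u_i(v,c)^2.\tag{3}$$

For UMDA we have $Wu_i(v)=E[f|x_i=v]-W$, so $V$ is the variance $V_1$ of Mühlenbein and Mahnig. For the factorization $p(x_1,x_2)p(x_3|x_2)$ it is their $V_c$.

**Definition 3.** *The function $f$ is monotone if the sets $\Lambda_i$ can be linearly ordered so that $f$ is nondecreasing in each variable.*

In genetic terms there is no sign epistasis (Weinreich et al., 2005). The effect of exchanging two alleles may depend on all other loci, but it never changes sign.

**Example 1:** Every nonnegative function $\phi(\sum_i f_i(x_i))$ with nondecreasing $\phi$ is monotone. So is every sum of nonnegative nondecreasing subfunctions, however their index sets overlap.

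## 3. The Response Equation for an Arbitrary Factorization

Averaging over the selected population makes the response equation elementary.

**Theorem 1.** *For FDA with proportionate selection and any factorization,*

$$R=W\Big(E_s\prod_{i=1}^n(1+u_i)-1\Big)=\frac VW+W\sum_{|J|\ge2}E_s\prod_{j\in J}u_j,\tag{4}$$

*where $J$ runs over subsets of $\{1,\dots,n\}$.*

**Proof:** We have $p'=p\prod_i(1+u_i)$ and $pf=Wp^s$. This gives the first equality. Now expand the product. Since $\sum_v p(v|c)u_i(v,c)=0$,

$$E_su_i=\sum_c p^s(c)\sum_v p(v|c)(1+u_i)u_i=\sum_c p^s(c)\sum_v p(v|c)u_i^2.$$

Hence the terms with $|J|=1$ add up to $V/W$. □

The average fitness is affine in each factor, so the right side of Equation 4 is its Taylor expansion. Theorems 1 and 7 of Mühlenbein and Mahnig (1999) are this expansion for the two factorizations mentioned after Definition 2.

The following examples show what can be expected of a bound $R\ge\text{const}\cdot V/W$. All limits are for $\varepsilon\to0$.

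**Example 2:** Apply UMDA to $f=\max(x_1,\dots,x_n)$ on $\{0,1\}^n$ with $p(x_i=1)=\varepsilon$. Then

$$W=1-(1-\varepsilon)^n,\qquad V=n\varepsilon(1-\varepsilon)^{2n-1},\qquad p'(x_i=1)=\varepsilon/W\to1/n.$$

Therefore $V/W\to1$ and $R\to1-(1-1/n)^n$.

**Example 3:** Apply UMDA to two bits with $p(x_1=1)=\varepsilon^3$ and $p(x_2=1)=1/2$. Prescribe $p^s(1,0)=\varepsilon$ and $p^s(0,1)=1-\varepsilon$ by taking $f=p^s/p$. Then $W=1$ and

$$1+R=2+\frac{2(1-\varepsilon)^3}{1-\varepsilon^3}\to4,\qquad V\ge\frac{(\varepsilon-\varepsilon^3)^2}{\varepsilon^3}\to\infty.$$

Thus no absolute constant exists if monotonicity is dropped.

**Example 4:** Take $f$ and $p$ from Example 2, but use the contexts $c_i=(x_1,\dots,x_{i-1})$. Then $p'=p^s$ and $R\to1$. Only the all-zero contexts contribute to $V$. With $k=n-i+1$, such a context has $p^s(c)\to k/n$ and $p'(x_i=1|c)\to1/k$. Hence $V/W\to\sum_{k=1}^n1/k$. Thus no absolute constant exists for general factorizations, even if $f$ is monotone.

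## 4. Fisher's Theorem for Monotone Functions

**Theorem 2.** *For UMDA with multiple alleles, proportionate selection and a nonnegative monotone fitness function,*

$$R\ge\Big(1-\frac1e\Big)\frac VW.\tag{5}$$

*Equivalently, the interaction terms in Equation 4 sum to at least $-V/(eW)$. No larger constant in (5) is valid for all $n$.*

We will compare the average fitness with an explicit potential on a set of distributions between $p$ and $p'$. At each point of this set we construct a direction in which the interactions between loci combine into a square.

We begin with some reductions. Replacing $f$ by $f+\varepsilon$ and passing to the limit, we may assume $f>0$. By scaling we may assume $W=1$. Write $\Lambda_i=\{0,\dots,m_i\}$ in the order of Definition 3. Then $u_i$ is nondecreasing, $u_i>-1$, $Eu_i=0$ and $V=\sum_iEu_i^2$.

If $u_i(k)=u_i(k-1)$, then monotonicity and $p>0$ imply that $f$ does not distinguish these two alleles. We merge them, which changes neither $R$ nor $V$, and we drop loci with one allele. So every $u_i$ may be assumed strictly increasing.

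The next three lemmas concern one locus, and we omit its index. For a function $g$ on $\{0,\dots,m\}$ we have $E_sg=E[(1+u)g]$. Put

$$\nabla g(k)=g(k)-g(k-1),\qquad T_k(g)=\sum_{v\ge k}p(v)\big(g(v)-Eg\big).$$

Then $T_0(g)=T_{m+1}(g)=0$, and summation by parts gives

$$E[(g-Eg)h]=\sum_{k=1}^mT_k(g)\,\nabla h(k).\tag{6}$$

If $g$ is nondecreasing, all $T_k(g)$ are nonnegative. We also use Chebyshev's inequality: two nondecreasing functions have nonnegative covariance under any distribution on $\{0,\dots,m\}$.

Let $a_k=\nabla u(k)>0$. For a function $z$ with $Ez=0$ put $\tau_k=\nabla z(k)/a_k$, and define

$$D=\{z:\ Ez=0,\ \ 0\le\tau_k\le1\text{ for }k=1,\dots,m\}.$$

In the coordinates $\tau_k$ this is a cube with opposite corners $0$ and $u$. For $z\in D$, both $z$ and $u-z$ are nondecreasing with mean zero. In particular $z\ge z(0)\ge u(0)>-1$.

**Lemma 1.** *For every $z\in D$ there is $c\ge0$ such that $b=\min(\ln(1+z),c)$ satisfies*

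$$E_sb=0,\qquad E_sb^2\le E[bz].\tag{7}$$

*The number $\rho=E[bu]$ is positive if $z\ne0$, and zero if $z=0$.*

**Proof:** For $z=0$ take $c=0$. Otherwise $z(0)<0$. From $(1+z)\ln(1+z)\ge z$ we get

$$(1+u)\ln(1+z)\ge z+(u-z)\ln(1+z).\tag{8}$$

By Chebyshev's inequality it follows that $E_s\ln(1+z)\ge0$. So the continuous function $c\mapsto E_s\min(\ln(1+z),c)$ is negative at $0$ and nonnegative for large $c$. Choose a zero $c>0$. Then $b$ is nondecreasing and not constant, and Equation 6 gives $\rho=\sum_kT_k(b)a_k>0$.

The function $S=c-b$ is nonnegative and nonincreasing, with $S(0)>0$. Let $\pi$ be the distribution proportional to $Sp$. Chebyshev's inequality under $p$ gives

$$E_\pi(u-z)\le0,\qquad E_\pi\ln(1+z)\le E_\pi z\le0.$$

Chebyshev's inequality under $\pi$ then gives $E_\pi[(u-z)\ln(1+z)]\ge0$. Average (8) under $\pi$, and note that $b=\ln(1+z)$ wherever $S>0$. The result is $E_s[Sb]\ge E[Sz]$. The left side equals $-E_sb^2$ and the right side equals $-E[bz]$. □

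**Lemma 2.** *Let $z$ and $b$ be as in Lemma 1. Let $g$ be the function with $Eg=0$ and*

$$T_k(g)=e^{\tau_k}T_k(b),\qquad k=1,\dots,m.\tag{9}$$

*Then $z-\varepsilon g\in D$ for all sufficiently small $\varepsilon>0$.*

**Proof:** We need $\nabla g(k)\ge0$ when $\tau_k=1$, and $\nabla g(k)\le0$ when $\tau_k=0$. Put $\bar b=b-Eb$. For all $v$ and $j$,

$$p(v)g(v)=T_v(g)-T_{v+1}(g),\qquad p(v)\bar b(v)=T_v(b)-T_{v+1}(b),\qquad T_j(b)\le T_j(g)\le e\,T_j(b).$$

If $\tau_k=1$, then $T_k(g)=eT_k(b)$. Hence $g(k)\ge e\bar b(k)$ and $g(k-1)\le e\bar b(k-1)$, so $\nabla g(k)\ge e\nabla b(k)\ge0$.

If $\tau_k=0$, then $T_k(g)=T_k(b)$. Hence $g(k)\le\bar b(k)$ and $g(k-1)\ge\bar b(k-1)$, so $\nabla g(k)\le\nabla b(k)$. The last quantity is zero because $z(k)=z(k-1)$. □

**Lemma 3.** *There is a continuously differentiable function $\Psi$ on the functions of mean zero such that*

$$\Psi(\lambda u)=(1-e^{-\lambda})Eu^2\qquad(0\le\lambda\le1),$$

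*and such that its directional derivatives satisfy*

$$\partial_g\Psi(z)\le\sum_{k=1}^mT_k(g)\,a_ke^{-\tau_k}\tag{10}$$

*whenever $z\in D$, $Eg=0$ and all $T_k(g)\ge0$.*

**Proof:** Let $\Pi$ be the nearest point projection in $L^2(p)$ onto the cone of nondecreasing functions, known as isotonic regression. For the projection onto a closed convex cone, $y\mapsto\frac12\|\Pi y\|^2$ is continuously differentiable with gradient $\Pi y$ (Moreau, 1965). We claim that

$$\nabla(\Pi y)(k)\le\big(\nabla y(k)\big)_+.\tag{11}$$

Suppose that the left side is positive. Then $\Pi y$ stays in the cone if its value at $k$ is slightly lowered, or if its value at $k-1$ is slightly raised. Optimality forces $y(k)\ge\Pi y(k)$ and $y(k-1)\le\Pi y(k-1)$. This proves (11).

Define

$$\Psi(z)=E[zu]-\tfrac12Ez^2+\tfrac12\int_0^1e^{-\theta}\,\|\Pi(z-\theta u)\|^2\,d\theta.$$

Its gradient in $L^2(p)$ is $u-z+\int_0^1e^{-\theta}\Pi(z-\theta u)\,d\theta$. By (11), the increment of this function at $k$ is at most

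$$a_k\Big(1-\tau_k+\int_0^{\tau_k}e^{-\theta}(\tau_k-\theta)\,d\theta\Big)=a_ke^{-\tau_k}.$$

Equation 6 now gives (10).

Finally, $-u$ has nonpositive inner product with every nondecreasing function. Hence $\Pi(su)=s_+u$ for real $s$, and

$$\Psi(\lambda u)=\Big(\lambda-\frac{\lambda^2}2+\frac12\int_0^\lambda e^{-\theta}(\lambda-\theta)^2d\theta\Big)Eu^2=(1-e^{-\lambda})Eu^2.\qquad\square$$

**Proof of Theorem 2:** For $\mathbf z=(z_1,\dots,z_n)\in D_1\times\dots\times D_n$ put

$$G(\mathbf z)=E\Big[f\prod_i\big(1+z_i(x_i)\big)\Big].$$

Then $G(\mathbf 0)=1$ and $G(\mathbf u)=1+R$. Fix $0<\gamma<1$, and let $\mathbf z$ minimize

$$\Phi(\mathbf z)=G(\mathbf z)-\gamma\sum_i\Psi_i(z_i)$$

on this compact set. We show that $\mathbf z=\mathbf 0$.

Take $b_i,\rho_i,g_i$ from Lemmas 1 and 2, and put $B=\sum_ib_i(x_i)$ and $B_i=B-b_i$. Let $h_{ik}$ be the increase of $f$ when $x_i$ changes from $k-1$ to $k$. It is a nonnegative function of the other variables, and $Eh_{ik}=a_{ik}$. Equations 6 and 9 give

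$$\partial_{g_i}G=\sum_kT_k(b_i)\,E\Big[h_{ik}\,e^{\tau_{ik}}\prod_{j\ne i}(1+z_j)\Big].$$

Since $b_j\le\ln(1+z_j)$, we have pointwise

$$e^{\tau_{ik}}\prod_{j\ne i}(1+z_j)\ge e^{\tau_{ik}+B_i}\ge1+\tau_{ik}+B_i.$$

We may insert this bound because $T_k(b_i)\ge0$ and $h_{ik}\ge0$. Applying Equation 6 to each of the three resulting sums, we obtain

$$\partial_{g_i}G\ge\rho_i+E[b_iz_i]+E\big[(b_i-Eb_i)\,f\,B_i\big].$$

The last term equals $E_s[b_iB_i]$, because $fp=p^s$ and $E_sB_i=0$. By (7) the middle term is at least $E_sb_i^2$. Hence $\partial_{g_i}G\ge\rho_i+E_s[b_iB]$, and summation over the loci gives

$$\partial_{\mathbf g}G\ge\sum_i\rho_i+E_sB^2\ge\sum_i\rho_i.\tag{12}$$

On the other hand, (9) and (10) give $\partial_{g_i}\Psi_i\le\sum_kT_k(b_i)a_{ik}=\rho_i$. Therefore

$$\partial_{\mathbf g}\Phi\ge(1-\gamma)\sum_i\rho_i.$$

If $\mathbf z\ne\mathbf 0$, this is positive. For small $\varepsilon>0$ the point $\mathbf z-\varepsilon\mathbf g$ is then admissible by Lemma 2 and has a smaller value of $\Phi$, a contradiction.

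So $\Phi(\mathbf u)\ge\Phi(\mathbf 0)$, which says that $R\ge\gamma(1-1/e)V$. Letting $\gamma\to1$ proves (5). Example 2 with $n\to\infty$ shows that the constant is optimal. □

The proof also covers a learning rate $0\le\lambda\le1$. If each marginal is moved only the fraction $\lambda$ of the way to its selected value, then $\Phi(\lambda\mathbf u)\ge\Phi(\mathbf 0)$ gives a response of at least $(1-e^{-\lambda})V/W$.

**Corollary 1:** *For a nonnegative monotone function, every run of UMDA with proportionate selection and $W(0)>0$ satisfies*

$$\sum_{t\ge0}\frac{V(t)}{W(t)}\le\frac e{e-1}\big(\max f-W(0)\big).$$

**Proof:** Add (5) over the generations. □

## 5. The Optimal Constant for Binary Variables

For two alleles per locus, Example 2 is extremal for every $n$.

**Theorem 3.** *For UMDA with proportionate selection and a nonnegative monotone function of $n$ binary variables,*

$$R\ge\Big(1-\Big(1-\frac1n\Big)^n\Big)\frac VW.\tag{13}$$

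*The constant is optimal for every $n$.*

| $n$ | 1 | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| constant | 1 | 0.750 | 0.704 | 0.672 | 0.651 | 0.632 |

Table 1. Guaranteed fraction of Fisher's term

The proof uses two properties of the covariance matrix after selection. It is positive semidefinite, and monotonicity bounds its entries from below. The next lemma divides the work between them. Put $\ell(y)=-\ln(1-y)$.

**Lemma 4.** *Let $n\ge2$. There are nonnegative nondecreasing functions $M,N$ on $[0,1)$ with $M+N=\ell$ and $M(y)>0$ for $y>0$, such that*

$$\frac{1-\delta}{\delta}M(\tau\delta)+(n-1)N(\tau\delta)\le(n-1)\,\ell(\tau/n)\tag{14}$$

*for all $0\le\tau\le1$ and $0<\delta<1$.*

**Proof:** Set

$$M(y)=\begin{cases}(1-\frac1n)\dfrac y{1-y}&y\le\frac1n,\\[2mm]\ell(y)-\ell(\frac1n)+\frac1n&y\ge\frac1n,\end{cases}$$

and $N=\ell-M$. Then $M$ is strictly increasing, $M(0)=N(0)=0$, and $N'(y)=(1/n-y)_+/(1-y)^2\ge0$.

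The case $\tau=0$ is trivial. Otherwise put $y=\tau\delta$, $s=\tau/n$ and $\lambda=nM(y)/((n-1)y)$. Then (14) is equivalent to

$$\ell(y)+\lambda(s-y)\le\ell(s).$$

For $y\le1/n$ we have $\lambda=\ell'(y)$, and the inequality follows from the convexity of $\ell$.

For $y>1/n$ put $d=\ell(y)-\ell(1/n)$. Since $s\le1/n$, the chord of $\ell$ from $s$ to $y$ has slope at most $d/(y-1/n)$. It suffices that $\lambda=(nd+1)/((n-1)y)$ is at least this number. This condition rearranges to $d\le(y-1/n)/(1-y)$, which again follows from convexity. □

**Proof of Theorem 3:** The constant decreases with $n$, so the reductions of Section 4 are allowed. For $n=1$ we have $R=V$. Let $n\ge2$ and put

$$p_i=p(x_i=1),\quad p_i'=p^s(x_i=1),\quad\delta_i=-u_i(0),\quad\sigma_i=\frac{p_i'-p_i}{p_i'},\quad\xi_i=\frac{x_i}{p_i'}-1.$$

Then $0<\delta_i<1$, $\sigma_i>0$ and $E_s\xi_i=0$. The matrix $C_{ij}=E_s[\xi_i\xi_j]$ is positive semidefinite. From $p_i'-p_i=(1-p_i)\delta_i$ we get

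$$C_{ii}=\frac{1-p_i'}{p_i'}=\sigma_i\frac{1-\delta_i}{\delta_i}.$$

Write $h_i=h_{i1}$ and $a_i=a_{i1}$, so that $p_i'-p_i=p_i(1-p_i)a_i$. Let $E_i$ denote expectation under the distribution $h_ip/a_i$. For $j\ne i$,

$$C_{ij}=\frac{E[(x_i-p_i)f\xi_j]}{p_i'}=\frac{p_i(1-p_i)E[h_i\xi_j]}{p_i'}=\sigma_iE_i\xi_j.$$

Since $\xi_j\ge-1$ and $C$ is symmetric,

$$C_{ij}\ge-\min(\sigma_i,\sigma_j).\tag{15}$$

The set $D_i$ consists of the functions $\tau_iu_i$, so we regard $G$ as a function of $\boldsymbol\tau\in[0,1]^n$. Put $V_i=Eu_i^2$ and $L_i=\ell(\tau_i\delta_i)$. The function $b_j$ of Lemma 1 has $b_j(0)=-L_j$ and $E_sb_j=0$. Hence $L_j\xi_j=b_j\le\ln(1+\tau_ju_j)$. Jensen's inequality gives

$$\frac{\partial G}{\partial\tau_i}=V_i\,E_i\prod_{j\ne i}(1+\tau_ju_j)\ge V_ie^{X_i},\qquad X_i=\frac1{\sigma_i}\sum_{j\ne i}C_{ij}L_j.\tag{16}$$

Let $M_i=M(\tau_i\delta_i)$ and $N_i=N(\tau_i\delta_i)$. As $M$ and $N$ are nondecreasing, $M_iN_j+M_jN_i\le M_iN_i+M_jN_j$. We use semidefiniteness for the first sum below and (15) for the second:

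$$\begin{aligned}\sum_i\sigma_iM_iX_i&=\sum_{i\ne j}M_iM_jC_{ij}+\sum_{i<j}(M_iN_j+M_jN_i)C_{ij}\\&\ge-\sum_iM_i^2C_{ii}-(n-1)\sum_i\sigma_iM_iN_i\\&\ge-\sum_i\sigma_iM_i\,(n-1)\,\ell(\tau_i/n).\end{aligned}$$

The last step is Lemma 4. The weight $\sigma_iM_i$ is positive exactly when $\tau_i>0$. So for every $\boldsymbol\tau\ne\mathbf 0$ there is an $i$ with $\tau_i>0$ and $X_i\ge-(n-1)\ell(\tau_i/n)$. By (16), this $i$ satisfies

$$\frac{\partial G}{\partial\tau_i}\ge V_i\Big(1-\frac{\tau_i}n\Big)^{n-1}.$$

For $0<\gamma<1$, a small decrease of this coordinate lowers the function

$$G(\boldsymbol\tau)-\gamma\sum_jV_j\Big(1-\Big(1-\frac{\tau_j}n\Big)^n\Big).$$

Its minimum on the cube is therefore at $\mathbf 0$. Comparing with $\boldsymbol\tau=(1,\dots,1)$ and letting $\gamma\to1$ proves (13). Optimality follows from Example 2. □

With diminishing returns, Fisher's term determines the response up to a constant factor.

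**Corollary 2:** *If $f\ge0$ is nondecreasing and submodular on $\{0,1\}^n$, then UMDA with proportionate selection satisfies*

$$\Big(1-\Big(1-\frac1n\Big)^n\Big)\frac VW\le R\le\frac VW.$$

**Proof:** Move the allele frequencies linearly from $p_i$ to $p_i'\ge p_i$. By submodularity the mixed second derivatives of the average fitness are nonpositive, and the pure ones vanish. So the average fitness is concave along the segment. Its initial slope is $V/W$, which gives the upper bound. The lower bound is Theorem 3. □

## 6. Arbitrary Fitness Functions and Conditional Distributions

Examples 3 and 4 both use rare alleles. We now determine how the worst case depends on the smallest conditional probability. For $0<\beta<1$ let

$$\kappa(\beta)=\frac{\beta(1-\beta)}{1-2\beta}\ln\frac{1-\beta}\beta,\qquad\kappa(\tfrac12)=\tfrac12.$$

With $s=\ln((1-\beta)/\beta)$ this equals $s/(2\sinh s)$. So $\kappa$ is symmetric about $1/2$ and increasing on $(0,1/2]$.

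Write $\mathrm{KL}(q\|p)=\sum q\ln(q/p)$ and $\chi^2(q\|p)=\sum(q-p)^2/p$. We use the following known inequality (Hoeffding, 1963; Ordentlich and Weinberger, 2005). If $p=(\beta,1-\beta)$, then every distribution $q$ on two points satisfies

$$\mathrm{KL}(q\|p)\ge\kappa(\beta)\,\chi^2(q\|p),\tag{17}$$

with equality for $q=(1-\beta,\beta)$.

**Theorem 4.** *Let $0<\alpha\le1/2$. For FDA with proportionate selection, any nonnegative fitness function and any factorization with all $p(x_i|c_i)\ge\alpha$,*

$$R\ge W\big(e^{\kappa(\alpha)V/W^2}-1\big)\ge\kappa(\alpha)\frac VW.\tag{18}$$

*For every $w>0$ there is a sequence of such instances, with binary variables and positive fitness, along which*

$$V/W^2\to w,\qquad R/W\to e^{\kappa(\alpha)w}-1.$$

*Instances of UMDA suffice if $\alpha=1/2$, or if $w$ is an integer multiple of $(1-2\alpha)^2/(\alpha(1-\alpha))$.*

**Proof:** Write $\kappa=\kappa(\alpha)$. We first show that $\mathrm{KL}(q\|p)\ge\kappa\chi^2(q\|p)$ on any finite set on which $p\ge\alpha$. The difference of the two sides is $\sum_vp(v)\phi(r_v)$, where $r=q/p$ and $\phi(r)=r\ln r-\kappa(r-1)^2$. Minimize it over $q$. Since $\phi'(0+)=-\infty$, a minimizer is positive, and so $\phi'(r_v)$ does not depend on $v$. As $\phi'$ is strictly concave, $r$ takes at most two values. If it takes one, then $q=p$ and the difference is zero. Otherwise we merge points with equal $r_v$ and apply (17) with $\beta\in[\alpha,1-\alpha]$.

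Now put $Y(\mathbf x)=\sum_i\ln(1+u_i)$, which is finite on the support of $p^s$, and let $K=E_sY$. The EM argument is Jensen's inequality applied to Equation 4:

$$\ln\frac{W'}W=\ln E_se^Y\ge K=\sum_i\sum_cp^s(c_i=c)\,\mathrm{KL}\big(p'(\cdot|c)\,\|\,p(\cdot|c)\big).\tag{19}$$

By the first paragraph $K\ge\kappa V/W^2$, which proves (18).

For sharpness we may prescribe any positive distribution $p^s$, since it is realized by $f=p^s/p$. We proceed in two steps.

*Step 1: instances with $V/W^2\to w$ and $K\to\kappa w$.* For $\alpha=1/2$ take $k$ uniform bits with constant contexts. Under $p^s$ let them be independent with mean $(1+\sqrt{w/k})/2$. Then $V/W^2=w$, and $K\to w/2$ as $k\to\infty$.

For $\alpha<1/2$ put $H=(1-2\alpha)^2/(\alpha(1-\alpha))$ and fix an integer $k\ge w/H$. Take some bits with constant contexts which are jointly uniform under both $p$ and $p^s$. Let $A$ be an event of probability $\theta$ determined by them. Append $k$ bits whose context is the indicator of $A$. Under $p$ they are independent with mean $\alpha$. Under $p^s$ they are conditionally independent, with mean $1-\alpha$ on $A$ and mean $\alpha$ otherwise. Then $V/W^2=k\theta H$, and $K=\kappa k\theta H$ by the equality case of (17). Let $\theta\to w/(kH)$ through dyadic numbers. If $w=kH$, we can take $\theta=1$, and all contexts are constant.

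*Step 2: removing the loss in (19).* Fix an instance from Step 1, with its $Y$ and $K$. Append $r$ variables $y_j\in\{-1,1\}$ with constant contexts, uniform under $p$, and put $\eta=r^{-2/3}$. Under $p^s$ let them be independent given $\mathbf x$, with conditional mean

$$\eta+\frac{K-Y(\mathbf x)}{r\eta}.$$

For large $r$ this lies in $(-1,1)$, because $Y$ is bounded and $r\eta\to\infty$. The unconditional mean is $\eta$, so the relative change at the new locus $j$ is $\eta y_j$. The old $u_i$ are unchanged. Hence $V/W^2$ grows by $r\eta^2\to0$, while Equation 4 gives

$$\frac{W'}W=E_s\Big[e^Y\Big(1+\eta^2+\frac{K-Y}r\Big)^r\Big]\to e^K.$$

A diagonal sequence through the two steps completes the proof. □

**Corollary 3:** *From the uniform distribution on $\{0,1\}^n$, one generation of UMDA with proportionate selection gives $R\ge V/(2W)$ for every nonnegative fitness function. No larger constant is valid for all $n$.*

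**Proof:** Take $\alpha=1/2$ in Theorem 4, and let $w\to0$ for sharpness. □

Theorem 2 cannot be obtained from (19). For one bit with $p(x=1)=\varepsilon$ and $f=1+x/\sqrt\varepsilon$ we have $p'(x=1)=\sqrt\varepsilon$. As $\varepsilon\to0$ this gives $K\to0$, although $R/W=V/W^2\to1$.

## 7. Conclusion

For UMDA with proportionate selection and nonnegative monotone fitness, the interaction terms of the response equation cancel at most the fraction $1/e$ of Fisher's term. For $n$ binary variables the exact worst case is $(1-1/n)^n$. A small response therefore certifies that $V/W$ is small, which supports its use as a stopping criterion for these functions.

With sign epistasis or with conditional distributions there is no absolute constant. Over all fitness functions and factorizations with conditional probabilities at least $\alpha$, the optimal constant is $\kappa(\alpha)$.

For a fixed number $n\ge2$ of loci with more than two alleles, we have shown only that the optimal constant for monotone functions lies between $1-1/e$ and $1-(1-1/n)^n$. Finite populations and the time to convergence under truncation selection are not covered by our results.

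## References

[1] AGRAWAL, S., DING, Y., SABERI, A. & YE, Y. (2012). Price of correlations in stochastic optimization. *Operations Research*, 60: pp. 150–162.

[2] AKIMOTO, Y. & OLLIVIER, Y. (2013). Objective improvement in information-geometric optimization. *Proc. FOGA 2013*. arXiv:1211.3831.

[3] BAUM, L.E. & EAGON, J.A. (1967). An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology. *Bull. Am. Math. Soc.*, 73: pp. 360–363.

[4] BROOKES, D., BUSIA, A., FANNJIANG, C., MURPHY, K. & LISTGARTEN, J. (2020). A view of estimation of distribution algorithms through the lens of expectation-maximization. *Proc. GECCO 2020*. arXiv:1905.10474.

[5] CALINESCU, G., CHEKURI, C., PÁL, M. & VONDRÁK, J. (2011). Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 40: pp. 1740–1766.

[6] DAYAN, P. & HINTON, G.E. (1997). Using expectation-maximization for reinforcement learning. *Neural Computation*, 9: pp. 271–278.

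[7] FISHER, R.A. (1958). *The Genetical Theory of Natural Selection*. New York: Dover.

[8] HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.*, 58: pp. 13–30.

[9] MOREAU, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93: pp. 273–299.

[10] MÜHLENBEIN, H. (1998). The equation for response to selection and its use for prediction. *Evolutionary Computation*, 5: pp. 303–346.

[11] MÜHLENBEIN, H. & MAHNIG, TH. (1999). Convergence theory and applications of the Factorized Distribution Algorithm. *Journal of Computing and Information Technology*, 7: pp. 19–32.

[12] NAGYLAKI, T. (1991). Error bounds for the fundamental and secondary theorems of natural selection. *Proc. Natl. Acad. Sci. USA*, 88: pp. 2402–2406.

[13] NAGYLAKI, T. (1993). The evolution of multilocus systems under weak selection. *Genetics*, 134: pp. 627–647.

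[14] ORDENTLICH, E. & WEINBERGER, M.J. (2005). A distribution dependent refinement of Pinsker's inequality. *IEEE Trans. Inform. Theory*, 51: pp. 1836–1840.

[15] WEINREICH, D.M., WATSON, R.A. & CHAO, L. (2005). Sign epistasis and genetic constraint on evolutionary trajectories. *Evolution*, 59: pp. 1165–1174.
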